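# A short convergence proof for the NPROX algorithm for monotone Lipschitz mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoai's algorithm NPROX solves mixed variational inequalities in a real Hilbert space with an explicit stepsize that may increase. We give a short, self-contained proof of its convergence theorem, under the original hypotheses and for the whole original parameter range. If the operator is monotone and globally Lipschitz, the function is proper, convex and lower semicontinuous, and a solution exists, then the iterates converge weakly to a solution. A direct count shows that the stepsize is cut only finitely often. From then on Malitsky's energy satisfies one inequality, which both bounds the iterates and identifies their limit. The same inequality gives an R-linear rate when the operator is also strongly monotone. An example on the real line shows that, for some admissible parameters, local Lipschitz continuity is not enough for convergence.

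*Keywords:* mixed variational inequality, proximal gradient method, golden ratio algorithm, adaptive stepsize, weak convergence

*2010 MSC:* 49J40, 47H05, 65K15

## 1. Introduction

Mixed variational inequalities give a common form to composite convex minimization, saddle point problems and complementarity problems; see [4, 9]. Let $\mathcal H$ be a real Hilbert space, let $g:\mathcal H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and let $A:\operatorname{dom}(g)\to\mathcal H$. One looks for $x^*\in\operatorname{dom}(g)$ satisfying

$$\langle Ax^*,u-x^*\rangle+g(u)-g(x^*)\ge 0\qquad\forall u\in\operatorname{dom}(g). \tag{1.1}$$

We write $\operatorname{Sol}(g,A)$ for the set of such points.

Malitsky's golden ratio algorithm [9] solves (1.1) for monotone $A$ by taking each proximal step from a running average of the iterates. He analyzed it in finite dimensions, with a fixed stepsize for Lipschitz $A$ and an adaptive one for locally Lipschitz $A$. Larger averaging parameters were treated, again in finite dimensions, by Alacaoglu, Böhm and Malitsky [1] and by Soe, Tam and Vetrivel [12].

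Hoai [5] combined the same iteration with a stepsize rule that builds on [6, 8]. The stepsize is cut when it is too large for the local behavior of $A$, and is slightly enlarged otherwise. The main theorem of [5] states that the resulting method, NPROX, converges weakly in any real Hilbert space when $A$ is monotone and globally Lipschitz and a solution exists. Kumar and Vetrivel [7] later studied a finite-dimensional Bregman version.

We reprove Hoai's theorem by a shorter route. The energy function, and the pairing of two consecutive proximal steps used to estimate it, are Malitsky's [9]. The simplification comes from two changes.

First, we count the cuts, as one counts backtracking steps (cf. [3]). Their finiteness is already shown in [5, Lemma 3.1(iii)], but there it is deduced from the convergence of the stepsizes and is not used in the convergence proof. Proving it first removes the analysis of the limiting stepsize, the case distinctions in the energy estimate, and the auxiliary parameters of that estimate.

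Second, we use the fact that the decrement of the energy is affine in the reference point, with a slope that tends to zero. Since the decrement tends to zero at one solution, it tends to zero at every point, and the energy inequality then identifies the weak cluster points. This removes three steps that are present even in the fixed-stepsize proofs of [9, 12], as detailed in Section 4.1.

Section 2 lists the textbook facts we need, and Section 3 contains the whole proof. Section 4 compares it with earlier proofs and gives the example. Section 5 concludes.

## 2. Preliminaries

For a proper convex function $f$ and $x\in\operatorname{dom}(f)$, the relation $v\in\partial f(x)$ means that

$$f(x)-f(u)\le\langle v,x-u\rangle\qquad\forall u\in\operatorname{dom}(f). \tag{2.1}$$

For $\lambda>0$, the point $\operatorname{prox}_{\lambda g}(w)$ is the unique minimizer of $\lambda g+\frac12\|\cdot-w\|^2$. A weak cluster point of a sequence is the weak limit of a subsequence. We use only the following three standard facts [2].

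**(F1)** If $x=\operatorname{prox}_{\lambda g}(w)$, then $x\in\operatorname{dom}(g)$ and $(w-x)/\lambda\in\partial g(x)$.

**(F2)** A convex lower semicontinuous function is weakly lower semicontinuous.

**(F3)** A bounded sequence in $\mathcal H$ has a weak cluster point, and converges weakly if it has only one.

## 3. A short convergence proof for NPROX

The hypotheses are those of [5].

**(A1)** $\operatorname{Sol}(g,A)\neq\emptyset$.

**(A2)** $A$ is monotone and $L$-Lipschitz on $\operatorname{dom}(g)$ for some $L>0$.

**(A3)** $g$ is proper, convex and lower semicontinuous.

---

**Algorithm 3.1 (NPROX [5])**

**Step 0.** Take $r\in(1,2)$ and $\rho=\frac{1+\sqrt{1+4r}}{2r}$, so that $\rho>1$ and $r\rho^2=\rho+1$. Take $\lambda_0>0$, $0<\eta_1<\eta_0<\rho/2$, and a summable sequence $\{\xi_k\}_{k\ge0}$ of positive numbers. Start from $x^0=y^0\in\mathcal H$ and $x^1\in\mathcal H$, and perform Steps 1 and 2 for $k=1,2,\dots$

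**Step 1.** Call $k$ a *cut* if

$$\lambda_{k-1}\|Ax^k-Ax^{k-1}\|>\eta_0\|x^k-x^{k-1}\|, \tag{3.1}$$

and put

$$\lambda_k=\begin{cases}\eta_1\dfrac{\|x^k-x^{k-1}\|}{\|Ax^k-Ax^{k-1}\|}&\text{if $k$ is a cut},\\[2mm](1+\xi_{k-1})\lambda_{k-1}&\text{otherwise}.\end{cases} \tag{3.2}$$

**Step 2.** Put

$$y^k=\frac{(\rho-1)x^k+y^{k-1}}{\rho}, \tag{3.3}$$

$$x^{k+1}=\operatorname{prox}_{\lambda_kg}(y^k-\lambda_kAx^k). \tag{3.4}$$

---

The statement in [5] also lists constants $\sigma,\overline\sigma$ with $\eta_0<\sigma<\overline\sigma<\rho/2$. They do not enter the iteration, so omitting them changes nothing. If $x^0$ or $x^1$ lies outside $\operatorname{dom}(g)$, then $A$ may be extended to these points in any way, because we apply (A2) only to iterates $x^k$ with $k\ge2$. All stepsizes are positive, since (3.1) forces $x^k\neq x^{k-1}$. We write $\theta_k=\lambda_k/\lambda_{k-1}$.

**Lemma 3.1.** *Under (A2) and (A3) there are only finitely many cuts, and there is $K\ge3$ such that*

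$$1\le\theta_k\le r\quad\text{and}\quad\lambda_k\|Ax^k-Ax^{k-1}\|\le\frac\rho2\|x^k-x^{k-1}\|\qquad\forall k\ge K. \tag{3.5}$$

*Proof.* By (3.1) and (3.2), a cut multiplies the stepsize by less than $\eta_1/\eta_0<1$. All the other iterations together multiply it by at most $P=\prod_{j\ge0}(1+\xi_j)<\infty$. So if the $m$-th cut occurs at $k\ge3$, then (3.2) and (A2) give

$$\eta_1/L\le\lambda_k\le(\eta_1/\eta_0)^mP\lambda_0,$$

which bounds $m$. Hence, for all large $k$,

$$\theta_k=1+\xi_{k-1},\qquad \lambda_k\|Ax^k-Ax^{k-1}\|\le\theta_k\eta_0\|x^k-x^{k-1}\|.$$

Since $\xi_k\to0$, $r>1$ and $\eta_0<\rho/2$, (3.5) follows. □

Put $e^k=y^k-x^k$ and $d^k=x^{k+1}-x^k$. The averaging step (3.3) then reads

$$\rho e^{k+1}=y^k-x^{k+1}=e^k-d^k. \tag{3.6}$$

For $z\in\operatorname{dom}(g)$ and $k\ge K$, define the energy and the gap by

$$E_k(z)=\frac{\|y^k-z\|^2}{\rho-1}+\frac12\|d^{k-1}\|^2,\qquad G_k(z)=\langle Ax^k,x^k-z\rangle+g(x^k)-g(z).$$

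**Lemma 3.2.** *Under (A2) and (A3), for all $k\ge K$ and all $z\in\operatorname{dom}(g)$,*

$$\|e^k\|^2+\frac{2\lambda_k}{\rho}G_k(z)\le E_k(z)-E_{k+1}(z). \tag{3.7}$$

*Proof.* Let $f=g+\langle Ax^k,\cdot\rangle$. By (F1) and (3.6), iterations $k$ and $k-1$ each supply a subgradient of this convex function:

$$\frac{\rho}{\lambda_k}e^{k+1}\in\partial f(x^{k+1}),\qquad\frac{\rho}{\lambda_{k-1}}e^k+Ax^k-Ax^{k-1}\in\partial f(x^k).$$

Apply (2.1) to both brackets in $G_k(z)=[f(x^{k+1})-f(z)]+[f(x^k)-f(x^{k+1})]$. With the Cauchy–Schwarz inequality and (3.5), this gives

$$\frac{2\lambda_k}{\rho}G_k(z)\le2\langle e^{k+1},x^{k+1}-z\rangle-2\theta_k\langle e^k,d^k\rangle+\|d^{k-1}\|\,\|d^k\|. \tag{3.8}$$

Substituting $y^k=x^{k+1}+\rho e^{k+1}$ and $y^{k+1}=x^{k+1}+e^{k+1}$ in the energy gives

$$E_k(z)-E_{k+1}(z)=2\langle e^{k+1},x^{k+1}-z\rangle+(\rho+1)\|e^{k+1}\|^2+\tfrac12\|d^{k-1}\|^2-\tfrac12\|d^k\|^2. \tag{3.9}$$

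Here $(\rho+1)\|e^{k+1}\|^2=r\|\rho e^{k+1}\|^2\ge\theta_k\|e^k-d^k\|^2$. When we subtract (3.8) from (3.9), the inner products therefore cancel, and

$$E_k(z)-E_{k+1}(z)-\frac{2\lambda_k}{\rho}G_k(z)\ge\theta_k\|e^k\|^2+(\theta_k-1)\|d^k\|^2+\tfrac12\big(\|d^k\|-\|d^{k-1}\|\big)^2.$$

Since $\theta_k\ge1$, the right side is at least $\|e^k\|^2$. □

We can now prove the main theorem of [5].

**Theorem 3.3.** *If (A1)–(A3) hold, then the iterates $x^k$ of Algorithm 3.1 converge weakly to a point of $\operatorname{Sol}(g,A)$.*

*Proof.* By monotonicity,

$$G_k(z)\ge\langle Az,x^k-z\rangle+g(x^k)-g(z). \tag{3.10}$$

So $G_k(z^*)\ge0$ for every solution $z^*$. By (3.7), the sequence $\{E_k(z^*)\}_{k\ge K}$ is nonincreasing and hence convergent, $\{y^k\}$ is bounded, and $e^k\to0$. Thus $\{x^k\}$ is bounded and has the same weak cluster points as $\{y^k\}$.

*Every weak cluster point $p$ is a solution.* Fix a solution $z^*$. For any $z\in\operatorname{dom}(g)$, identity (3.9) shows that

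$$E_k(z)-E_{k+1}(z)=E_k(z^*)-E_{k+1}(z^*)+2\langle e^{k+1},z^*-z\rangle\longrightarrow0.$$

As $\lambda_k\ge\lambda_K>0$ for $k\ge K$, (3.7) yields $\limsup_k G_k(z)\le0$. By (3.10) and (F2),

$$\langle Az,p-z\rangle+g(p)-g(z)\le0\qquad\forall z\in\operatorname{dom}(g).$$

In particular, $p\in\operatorname{dom}(g)$. Given $u\in\operatorname{dom}(g)$ and $t\in(0,1)$, take $z=p+t(u-p)$. Then $g(z)-g(p)\le t(g(u)-g(p))$, so division by $t$ gives

$$\langle Az,u-p\rangle+g(u)-g(p)\ge0.$$

Letting $t\to0$ shows that $p$ solves (1.1).

*There is only one weak cluster point.* If $p$ and $q$ are weak cluster points, then both are solutions, so

$$(\rho-1)\big(E_k(q)-E_k(p)\big)=2\langle y^k,p-q\rangle+\|q\|^2-\|p\|^2$$

converges. Passing to the limit along the two subsequences gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. The theorem follows from (F3). □

**Remark 3.4.** The substitution $z=p+t(u-p)$ is Minty's device [10], and the last paragraph is the standard argument associated with Opial [11]. Inequalities of type (3.7) with an arbitrary reference point appear in [9, (34)] and [12, Lemma 2.2]. There, reference points other than solutions serve to obtain ergodic rates.

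The linear rate of [5, Theorem 3.5] also follows from Lemma 3.2 as it stands. As in [7], we use a two-step recursion.

**Theorem 3.5.** *Suppose that (A1)–(A3) hold and that, for some $\gamma>0$,*

$$\langle Ax-Au,x-u\rangle\ge\gamma\|x-u\|^2\qquad\forall x,u\in\operatorname{dom}(g).$$

*Let $x^*\in\operatorname{Sol}(g,A)$. Then there are $D>0$ and $\delta\in(0,1)$ such that $\|x^k-x^*\|\le D\delta^k$ for all $k\ge K$. In particular, the solution is unique.*

*Proof.* Write $E_k=E_k(x^*)$ and $s_k=\|e^k\|^2+\|x^k-x^*\|^2$. Strong monotonicity and (1.1) give $G_k(x^*)\ge\gamma\|x^k-x^*\|^2$. With $c=\min\{1,2\gamma\lambda_K/\rho\}$, (3.7) therefore implies

$$cs_k\le E_k-E_{k+1}\qquad\forall k\ge K.$$

We also have $\|y^{k+1}-x^*\|^2\le2s_{k+1}$ and $\frac12\|d^k\|^2\le s_k+s_{k+1}$. Hence, with $C=\frac{\rho+1}{\rho-1}$,

$$E_{k+2}\le E_{k+1}\le C(s_k+s_{k+1})\le\frac Cc(E_k-E_{k+2}).$$

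Thus $E_{k+2}\le\delta^4E_k$, where $\delta=\big(\frac{C}{C+c}\big)^{1/4}<1$. It follows that $c\|x^k-x^*\|^2\le E_k\le\delta^{2(k-K-1)}E_K$ for $k\ge K$. □

## 4. Comparison and an example

### 4.1. Comparison with earlier proofs

The proof in [5] is the only earlier one we know of Theorem 3.3 in its full generality. The shortest related proof we know is that of [9, Theorem 1], which treats a fixed stepsize in finite dimensions. The table records the steps of the closest proofs that Section 3 does without.

| Step | [5, Thm 3.3] | [7, Thm 3.4] | [9, Thm 1], [12, Thm 2.3] | Section 3 |
|---|---|---|---|---|
| Convergence of $\lambda_k$, by splitting a series of logarithms | yes | taken from [5] | fixed stepsize | no |
| Separate estimates for the two branches of (3.2) | twice | once | fixed stepsize | no |
| Proof that $x^{k+1}-x^k\to0$ | yes | yes | yes | no |
| Return to the proximal optimality condition to pass to the limit | yes | yes | yes | no |
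| Convergence of the distance from $y^k$ to each solution | yes | yes (Bregman distance) | yes | no |

The count in Lemma 3.1 replaces the first two rows. The affine dependence on $z$ in (3.9), together with the cancellation of $\|d^{k-1}\|^2$ in $E_k(q)-E_k(p)$, replaces the last three. For the linear rate, the argument of [5] revisits the derivation of the energy estimate and ends with a Cauchy sequence argument; Theorem 3.5 needs neither.

The papers [7] and [12] are more general in other directions, namely Bregman distances and $1<\rho<3$. We make no claim about those extensions.

### 4.2. Divergence for a locally Lipschitz operator

The constant $L$ enters our proof only in the count of cuts. The locally Lipschitz case is proposed in [5] for further study. The following exact computation shows that in that case the cuts may never stop, and the conclusion of Theorem 3.3 can fail.

**Example 4.1.** Let $\mathcal H=\mathbb R$, $g=0$ and $Ax=x^{25}$. The operator is monotone and Lipschitz on bounded sets, and $0$ is the only solution. Take $r=10/9$, so that $\rho=3/2$, and put

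$$t=\frac{11}{10},\qquad b=\frac{11}{53},\qquad\eta_1=(t+b)\frac{1+t^{-25}}{1+t^{-1}}=\frac{363}{530}(1+t^{-25}),\qquad\eta_0=0.749.$$

Since $t^{25}>10.8$, we have $0<\eta_1<\eta_0<\rho/2$. Choose

$$\xi_k=2^{-k},\qquad\lambda_0=\tfrac12(t+b)t^{-24},\qquad x^0=y^0=b,\qquad x^1=-t.$$

We show by induction that

$$x^k=(-t)^k,\qquad\lambda_k=(t+b)t^{-24k},\qquad y^k=bx^k\qquad\forall k\ge1. \tag{4.1}$$

The index $k=1$ is not a cut, because

$$\lambda_0\frac{t^{25}+b^{25}}{t+b}<\frac{t+b}{2}<\eta_0.$$

So $\lambda_1=2\lambda_0$, as claimed. For $k\ge2$, the formulas for $x^k$ and $x^{k-1}$ give

$$\frac{|Ax^k-Ax^{k-1}|}{|x^k-x^{k-1}|}=t^{24k}\,\frac{1+t^{-25}}{1+t^{-1}}=\frac{\eta_1t^{24k}}{t+b}.$$

The product of this quotient with $\lambda_{k-1}$ is $\eta_1t^{24}>\eta_0$. Hence $k$ is a cut, and (3.2) gives the stated $\lambda_k$.

For every $k\ge1$, the relations $y^{k-1}=-(b/t)x^k$ and $\rho-1-b/t=\rho b$ turn (3.3) into $y^k=bx^k$. Then (3.4) gives $x^{k+1}=bx^k-(t+b)x^k=-tx^k$. This proves (4.1), so $|x^k|\to\infty$.

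The example takes $\eta_1$ close to $\rho/2$. It does not rule out convergence for locally Lipschitz operators under smaller parameters.

## 5. Conclusions

For solvable problems with a monotone and globally Lipschitz operator, the weak convergence of NPROX follows from a count of the stepsize cuts and the single inequality (3.7). Under strong monotonicity the same inequality gives the R-linear rate. Both results hold in every real Hilbert space and for all parameters allowed in [5]. By Example 4.1, an extension of Theorem 3.3 to locally Lipschitz operators must restrict the parameters or modify the method.
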